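# When Is the Cost of Local Label Privacy Independent of the Number of Labels? A Characterization for Proper Learning of Finite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local label differential privacy (DP), features are public and each user randomizes their own label. For classification, releasing a noisy vector instead of a flipped label removes most of the dependence on the number of labels $K$. We determine for which losses this dependence can be removed by any protocol. We consider every $[0,1]$-valued loss on finite sets of actions and labels, privacy level $\epsilon\le1$, and proper agnostic learning of a worst-case class of $M$ hypotheses. Once $M$ exceeds an explicit polynomial threshold, we characterize the sample complexity up to universal constants in the sample size and the accuracy. With one stage of communication, it is governed by the norm of a Euclidean factorization that approximates the loss uniformly. With unrestricted interaction, it is governed by the norm of a factorization that lies below the loss and is accurate only on average.

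The two answers can differ exponentially. For every semialgebraic loss of fixed complexity, interaction achieves fixed accuracy with $O(\ln M/\epsilon^2)$ samples, for all $K$. Yet locating a point of a planar $K$-point grid within a Euclidean tolerance takes $K^{\Theta(1/T)}/\epsilon^2$ samples with any fixed number $T$ of stages.

## 1 Introduction

Label DP [2] is intended for supervised learning problems in which only the labels are sensitive. In its local version, no label leaves its owner without being randomized. Randomized response becomes inaccurate when the number of labels $K$ is large, and two remedies have been proposed. Ghazi et al. [3] train in several stages, so that earlier models narrow down the candidate labels for later users. Zhao et al. [1] use a single stage, in which each label is replaced by a noisy indicator vector. They call this *vector approximation*, and show that its estimation error with nearest neighbors grows only like $\sqrt{\ln K}$.

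The analysis in [1] is specific to the $0$–$1$ loss, and regression is left open there. However, the largest label sets usually come with other losses. A recommendation is correct if a short list contains the label. A predicted location is correct if it is near the true one, and a bounding box is correct if it overlaps the true box enough. This raises two questions. Which property of the loss makes the cost of label privacy independent of $K$? Can training in stages achieve this when no single-stage mechanism can?

We answer both questions for proper learning of finite classes with $\epsilon\le1$. The learner must select one of $M$ given hypotheses with expected excess risk at most $\alpha$. Without privacy, $O(\ln M/\alpha^2)$ samples suffice for every loss $\ell$ with values in $[0,1]$. We define two quantities $\gamma_\alpha(\ell)$ and $s_\alpha(\ell)$, which measure how well $\ell$ can be represented by inner products. For large $M$, up to constant changes in $\alpha$ and an additive $1$ in the upper bounds, the worst-case private sample complexity is

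$$
\gamma_\alpha(\ell)^2\,\frac{\ln M}{\alpha^2\epsilon^2}\quad\text{with one stage},\qquad\qquad s_\alpha(\ell)^2\,\frac{\ln M}{\alpha^2\epsilon^2}\quad\text{with interaction}.
$$

The lower bounds allow every randomizer to depend on the class and on all features. The second also allows each user to be queried repeatedly.

Within this setting, our results are the following.

- **One stage (Theorem 1).** Vector approximation with a suitable embedding of the labels is optimal for every loss, in the sense above. A family of $\{0,1\}$-valued losses has cost independent of $K$ exactly when its randomized communication complexity is bounded.
- **Interaction (Theorem 2).** This is the main result. The embedding only has to represent a lower bound on the loss that is accurate for a typical remaining hypothesis. No fully interactive protocol can do essentially better.
- **Regression (Theorem 3).** With interaction, every bounded semialgebraic loss of fixed complexity has cost independent of $K$. Neither continuity nor convexity is needed.
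- **The number of stages (Theorem 4).** For planar regression with a Euclidean tolerance and constant predictors, $\Theta(\ln K/\ln\ln K)$ stages are necessary and sufficient to reach excess risk $1/4$ with $\mathrm{polylog}(K)/\epsilon^2$ samples.

## 2 Related Work

**Local label DP.** The mechanism in [1] is a form of RAPPOR [6]. Zhao et al. [4] obtain nonparametric minimax rates for classification and for regression with squared loss. Chua et al. [5] show that, for a worst-case convex loss and large samples, the excess risk must grow like $\sqrt K$ at high privacy, even with full interaction. These works treat a particular loss or the worst loss in a family. Our bounds apply to each loss separately.

**Noninteractive local DP.** The closest work to Theorem 1 is that of Edmonds, Nikolov and Ullman [7], continued in [8]. When the whole example is private, they characterize noninteractive query release and agnostic learning by approximate factorization norms. Our one-stage upper bound is their factorization mechanism applied to the loss matrix, and our lower bound starts from the same duality. We additionally handle randomizers that adapt to public features, and we obtain the exact factor $\ln M$.

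**Interactive local DP.** General bounds for sequential protocols follow from statistical queries [9], with polynomial slack. They also follow from decision-estimation coefficients [10], with a gap that includes the logarithm of the class size. To our knowledge, neither the quantity $s_\alpha$ nor a characterization of the losses whose cost is independent of $K$ has appeared before.

Interaction is known to help in local DP [9, 11, 12], and Gopi et al. [13] give tradeoffs between rounds and samples for hypothesis selection. Hatami, Hosseini and Lovett [14] show that low-dimensional geometric matrices can have polynomially large approximate factorization norms. Their result anticipates the case $T=1$ of Theorem 4.

**Others.** Our proofs borrow exponential weights with optimistic estimates [15], the duality between one-sided approximation and pseudorandomness [16], high-probability soft covering [17], and the idea of round elimination [18].

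## 3 Preliminaries

### 3.1 Label DP

Let $\mathcal Y$ be a set of $K$ labels. User $i\in[N]$ has a public feature $X_i$ and a private label $Y_i$.

**Definition 1.** In each stage of a *$T$-stage protocol*, every user sends a message from a finite alphabet, possibly a dummy message. Its law may depend on the user's own label, all features, all messages of earlier stages, and a public random seed. The protocol is *$\epsilon$-local label DP* if, for all features and seeds, changing one label changes the probability of each transcript by a factor of at most $e^\epsilon$.

With $T$ unrestricted, this is the fully interactive model of [5]. Given the features and the seed, the probability of a transcript, or of its first $t$ stages, factors as $\prod_iL_i(y_i)$. Here $L_i(y)$ is the product of the conditional probabilities of user $i$'s messages. For every transcript that can occur, privacy gives

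$$
0<L_i(y)\le e^\epsilon L_i(y')\qquad\text{for all }i,y,y'. \tag{1}
$$

### 3.2 Risk and Sample Complexity

Let $\mathcal A$ be a finite set of actions and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be a loss. The pairs $(X_i,Y_i)$ are drawn independently from an unknown distribution $P$. The risk of $h:\mathcal X\to\mathcal A$ is $R(h)=\mathbb E\,\ell(h(X),Y)$.

**Definition 2.** $N_T(\alpha)=N_T(\ell,\alpha,\epsilon,M)$ is the least $N$ with the following property. For every finite $\mathcal X$ and every class $\mathcal H\subseteq\mathcal A^{\mathcal X}$ with $1\le|\mathcal H|\le M$, some $T$-stage $\epsilon$-local label DP protocol with $N$ users outputs $\hat h\in\mathcal H$ such that

$$
\mathbb E R(\hat h)-\min_{h\in\mathcal H}R(h)\le\alpha\qquad\text{for every }P.
$$

We write $N_\infty=\min_TN_T$. A family of losses is *$K$-free with $T$ stages* if, for each $\alpha$, the ratio $\epsilon^2N_T(\alpha)/\ln M$ is bounded over the family and over $M$ and $\epsilon$.

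### 3.3 Notations

We always assume $\epsilon,\alpha\in(0,1]$ and $M\ge2$. The letters $c,C$ denote positive universal constants that may change between occurrences. We call $M$ *large* if

$$
M\ge\big(2|\mathcal A|/(\alpha\epsilon)\big)^{C_1},
$$

where $C_1$ is a sufficiently large universal constant. Unmarked norms are Euclidean. For a distribution $\rho$ on actions, $\ell(\rho,y)=\sum_a\rho(a)\ell(a,y)$. We fix a reference action $a_0$ and a reference label $y_0$.

## 4 The Proposed Method

Section 4.1 describes the mechanism. Sections 4.2 and 4.3 analyze it without and with interaction, and prove matching lower bounds. Section 4.4 constructs the embeddings for semialgebraic losses.

### 4.1 Method Description

A *vector representation* of a matrix $F$ on $\mathcal A\times\mathcal Y$ is an expression

$$
F(a,y)=b(y)+d(a)+\langle u_a,\phi_y\rangle,\qquad\|\phi_y\|\le1, \tag{2}
$$

with vectors of any finite dimension. The term $b$ affects all hypotheses equally, and $d$ does not involve the label. Hence only $\phi_y$ has to be communicated.

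**Definition 3.** For $\beta\ge0$, with infima over all matrices $F$ and representations (2), let

$$
\gamma_\beta(\ell)=\inf\Big\{\max_a\|u_a\|:\ |F-\ell|\le\beta\text{ entrywise}\Big\},
$$

$$
s_\beta(\ell)=\sup_\rho\ \inf\Big\{\big(\mathbb E_{a\sim\rho}\|u_a\|^2\big)^{1/2}:\ F\le\ell\text{ entrywise},\ \ \max_y\big(\ell(\rho,y)-F(\rho,y)\big)\le\beta\Big\}.
$$

The first is the approximate factorization norm, with row and column shifts allowed. In the second, the representation may depend on $\rho$, and it may be far below $\ell$ on actions of small $\rho$-mass. Both are nonincreasing in $\beta$. Taking $\phi_y=\ell(\cdot,y)/\sqrt{|\mathcal A|}$ shows that both are at most $\sqrt{|\mathcal A|}$.

Each user releases an unbiased estimate of $\phi_Y$. The following randomizer is a variant of the one in [19]; see also [7, Lemma 9].

**Lemma 1.** For any vectors $\phi_y$ of norm at most $1$, there is an $\epsilon$-DP mechanism $y\mapsto Z$ with finitely many outputs such that, for a universal $C_0$ and all $u$,

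$$
\mathbb E[Z\mid y]=\phi_y,\qquad\mathbb E\big[e^{\langle u,Z-\phi_y\rangle}\mid y\big]\le e^{C_0\|u\|^2/\epsilon^2}.
$$

*Proof.* By appending a coordinate, assume $\|\phi_y\|=1$. Draw a standard Gaussian vector $G$. Let $B$ equal $\operatorname{sign}\langle G,\phi_y\rangle$ with probability $e^\epsilon/(1+e^\epsilon)$, and the opposite sign otherwise. Then $W=\sqrt{\pi/2}\,\coth(\epsilon/2)\,BG$ has mean $\phi_y$. The exponential bound holds for $W$, because $|\langle u,W\rangle|$ is the absolute value of a Gaussian with standard deviation at most $C\|u\|/\epsilon$.

The density of $BG$ relative to the Gaussian measure is $w\mapsto1+\tanh(\epsilon/2)\operatorname{sign}\langle w,\phi_y\rangle$, so $W$ is $\epsilon$-DP. This formula also shows that the law of $W$ given the signs $(\operatorname{sign}\langle W,\phi_{y'}\rangle)_{y'\in\mathcal Y}$ does not depend on $y$. Let $Z$ be the conditional mean of $W$ given these signs. It is a post-processing of $W$ with the same mean, and Jensen's inequality preserves the exponential bound. ∎

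### 4.2 Analysis of One Stage

**Theorem 1.** For every loss,

$$
N_1(\alpha)\le C\big(1+\gamma_{\alpha/3}(\ell)^2\big)\frac{\ln M}{\alpha^2\epsilon^2}.
$$

If $M$ is large, then

$$
N_1(\alpha)\ge c\,\gamma_{20\alpha}(\ell)^2\,\frac{\ln M}{\alpha^2\epsilon^2}.
$$

*Proof of the upper bound.* Take a representation with $|F-\ell|\le\alpha/3$ and $\|u_a\|\le\Gamma:=1+\gamma_{\alpha/3}$. Move a constant from $b$ to $d$ so that $b(y_0)=0$. Then $|d(a)|\le\Gamma+2$. Each user releases $Z_i$ as in Lemma 1, and the learner minimizes

$$
\frac1N\sum_i\big(d(h(X_i))+\langle u_{h(X_i)},Z_i\rangle\big)
$$

over $h\in\mathcal H$. The summands are independent and $C\Gamma/\epsilon$-subgaussian. Their mean is within $\alpha/3$ of $R(h)-\mathbb Eb(Y)$. By the subgaussian maximal inequality, the expected excess risk is at most $2\alpha/3+C\Gamma\sqrt{\ln M/(N\epsilon^2)}$. ∎

*Proof of the lower bound.* Let $\beta=20\alpha$ and $0<\Gamma<\gamma_\beta$.

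*Step 1: perturbations that are hard for every embedding.* Let $D_a=\ell(a,\cdot)-\ell(a_0,\cdot)$ and

$$
\mathcal M_a=\Big\{\mu\in\mathbb R^{\mathcal Y}:\ \sum_y\mu(y)=0,\ \|\mu\|_1\le1,\ \langle\mu,D_a\rangle=\beta\Big\}.
$$

Write $\mu\phi=\sum_y\mu(y)\phi_y$, and fix an embedding $\phi$ into the unit ball. Since $\Gamma<\gamma_\beta$, some $D_a$ is at sup-norm distance greater than $\beta$ from the closed convex set of functions $y\mapsto d+\langle u,\phi_y\rangle$ with $d\in\mathbb R$ and $\|u\|\le\Gamma$. Separation gives a zero-sum $\mu$ with $\|\mu\|_1=1$ and $\langle\mu,D_a\rangle\ge\beta+\Gamma\|\mu\phi\|$. After scaling it down, we have $\mu\in\mathcal M_a$ and $\|\mu\phi\|\le\beta/\Gamma$.

The quantity $\|\mu\phi\|^2$ is bilinear in $\mu\mu^\top$ and the Gram matrix of $\phi$, and these Gram matrices form a compact convex set. The minimax theorem therefore gives one distribution over pairs $(a,\mu)$, with $\mu\in\mathcal M_a$, that works on average for all $\phi$. Replace $\mu$ by its conditional mean given $a$. By Jensen's inequality, we obtain a distribution $\lambda$ on actions and vectors $\mu_a\in\mathcal M_a$ on its support with

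$$
\mathbb E_{a\sim\lambda}\|\mu_a\phi\|^2\le\beta^2/\Gamma^2\qquad\text{for every }\phi. \tag{3}
$$

Choose probability vectors $q_a\ge|\mu_a|$. Form a list $(a(g))_{g\in\mathbb Z_G}$ containing $\lfloor2|\mathcal A|\lambda(a)\rfloor$ copies of each $a$. Then $|\mathcal A|\le G\le2|\mathcal A|$, and a uniform entry of the list has law at most $2\lambda$.

*Step 2: the class.* Choose $a_\pm,y_\pm$ to maximize

$$
\kappa=\ell(a_+,y_-)+\ell(a_-,y_+)-\ell(a_+,y_+)-\ell(a_-,y_-).
$$

The centered loss $\ell^\circ(a,y)=D_a(y)-D_a(y_0)$ satisfies $|\ell^\circ|\le\kappa$ and $\ell^\circ(a_0,\cdot)=0$. In particular, $\beta=\langle\mu_a,\ell^\circ(a,\cdot)\rangle\le\kappa$.

Let $M'=\lfloor M/G\rfloor\ge\sqrt M$. A feature has four independent parts: a bit $J$ with $\mathrm P(J=1)=1/9$, and uniform elements $\sigma\in\mathbb Z_G$, $\zeta\in\{\pm1\}^{\mathbb Z_G}$ and $\xi\in\{\pm1\}^{M'}$. For $(g,m)\in\mathbb Z_G\times[M']$, define a hypothesis $h_{g,m}$ and a distribution $P_{g,m}$ as follows.

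- If $J=0$, the prediction is $a_{\zeta_g}$ and the label is $y_{\zeta_g}$.
- If $J=1$, put $a=a(g+\sigma)$. The prediction is $a$ if $\xi_m=-1$, and $a_0$ otherwise. The label has law $q_a+\xi_m\mu_a$.

The prediction has the same marginal law for all hypotheses. Thus risk differences can be computed with $\ell^\circ$.

Under $P_{g,m}$, a hypothesis $h_{g,m'}$ with $m'\ne m$ is worse than $h_{g,m}$ by exactly $\frac19\cdot\frac\beta2$. A hypothesis with first index $g'\ne g$ loses $\kappa/4$ given $J=0$. Given $J=1$, it gains at most $\kappa$, since both conditional risks lie in $[-\kappa/2,\kappa/2]$. Overall it is worse by at least $2\kappa/9-\kappa/9\ge\beta/9$. Hence a learner with expected excess risk at most $\beta/20$ identifies $(g,m)$ with probability at least $1/10$.

*Step 3: information.* Draw $(g,m)$ uniformly, and condition on the features and the seed, which are independent of it. The randomizer $Q$ of a given user is now fixed. The vectors

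$$
\phi_y=\frac{Q(\cdot\mid y)/Q(\cdot\mid y_0)-1}{e^\epsilon-1}\in L^2\big(Q(\cdot\mid y_0)\big)
$$

have norm at most $1$. Compare with the experiment in which labels with $J=1$ have law $q_a$. That experiment does not depend on $m$. For a user with $J=0$, the two message laws agree. For a user with $J=1$, their KL divergence is at most

$$
\sum_z\frac{\big(\sum_y\mu_a(y)Q(z\mid y)\big)^2}{\sum_yq_a(y)Q(z\mid y)}\le e^\epsilon(e^\epsilon-1)^2\|\mu_a\phi\|^2.
$$

Average over $g$, apply (3), and sum over users. Given $g$, the features and the seed, the mutual information between $m$ and the messages is at most $CN\epsilon^2\beta^2/\Gamma^2$. Fano's inequality requires it to be at least $\frac1{10}\ln M'-\ln2\ge c\ln M$. Finally, let $\Gamma\uparrow\gamma_\beta$. ∎

### 4.3 Analysis with Interaction

With interaction, the learner keeps weights on the hypotheses. These weights induce a distribution $\rho$ on the actions proposed at the next user's feature, and the embedding is chosen for that $\rho$. The best hypothesis may have tiny weight, so its loss may be represented badly. The condition $F\le\ell$ ensures that this error is in its favor.

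**Theorem 2.** For every loss,

$$
N_\infty(\alpha)\le C\big(1+s_{\alpha/6}(\ell)^2\big)\frac{\ln M}{\alpha^2\epsilon^2},
$$

and this is achieved by a protocol that queries each user once. If $M$ is large, then

$$
N_\infty(\alpha)\ge c\,s_{2\alpha}(\ell)^2\,\frac{\ln M}{\alpha^2\epsilon^2}.
$$

*Proof of the upper bound.* Let $\beta=\alpha/6$ and $\Gamma=1+s_\beta$. For each $\rho$, take a representation that is feasible in the definition of $s_\beta$ and has $\mathbb E_\rho\|u_a\|^2\le\Gamma^2$. Center $u$ and $d$ under $\rho$, absorbing their means into $b$. This does not increase $\mathbb E_\rho\|u_a\|^2$, and it makes $b(y)=F(\rho,y)$. Therefore $f(a,y):=d(a)+\langle u_a,\phi_y\rangle$ has mean zero under $\rho$ and satisfies

$$
f(a,y)\le\ell(a,y)-\ell(\rho,y)+\beta\le2. \tag{4}
$$

Next, reset $(u_a,d(a))$ to $(0,-1)$ whenever $\|u_a\|>\Gamma/\sqrt\beta$ or $d(a)<-1-\|u_a\|$. This preserves (4). Actions of the first kind have mass at most $\beta$, and their values of $f$ fall by at most $3$. For actions of the second kind, $f$ increases. After the reset,

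$$
\mathbb E_\rho f(a,y)\ge-3\beta,\qquad|f(a,y)|\le2+2\|u_a\|,\qquad\|u_a\|\le\Gamma/\sqrt\beta,\qquad\mathbb E_\rho\|u_a\|^2\le\Gamma^2.
$$

Let $Z$ be given by Lemma 1, and put $\hat f(a)=d(a)+\langle u_a,Z\rangle$. Set

$$
\eta=\frac{\beta\epsilon^2}{(C_0+36)\Gamma^2},\qquad\tau_a=-\eta f(a,y)+\frac{C_0\eta^2\|u_a\|^2}{\epsilon^2}.
$$

The bounds above give $|\tau_a|\le3\eta(1+\|u_a\|)/\epsilon\le1$. By Lemma 1 and the inequality $e^\tau\le1+\tau+\tau^2$ for $|\tau|\le1$,

$$
\mathbb E_{a\sim\rho}\,\mathbb E\big[e^{-\eta\hat f(a)}\mid y\big]\le\mathbb E_\rho e^{\tau_a}\le1+3\eta\beta+(C_0+36)\frac{\eta^2\Gamma^2}{\epsilon^2}=1+4\eta\beta. \tag{5}
$$

The protocol starts with weights $w_1(h)=1/|\mathcal H|$. At step $i$, let $p_i$ be the normalized weights, and let $\rho_i$ be the law of $h(X_i)$ for $h\sim p_i$. User $i$ applies the mechanism built for $\rho_i$, which yields an estimate $\hat f_i$. The learner sets

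$$
w_{i+1}(h)=w_i(h)\exp\big(-\eta\hat f_i(h(X_i))\big).
$$

The output $\hat h$ is drawn from $N^{-1}\sum_ip_i$. Each label is used once by an $\epsilon$-DP mechanism, so the protocol is private.

By (5), $\mathbb E\sum_hw_{N+1}(h)\le e^{4\eta\beta N}$. Keep only the term of an optimal hypothesis $h^*$ and apply Jensen's inequality:

$$
-\sum_i\mathbb E\hat f_i(h^*(X_i))\le4\beta N+\frac{\ln M}\eta.
$$

Since $p_i$ is independent of $(X_i,Y_i)$, inequality (4) shows that the left side is at least $N\big(\mathbb ER(\hat h)-R(h^*)-\beta\big)$. The expected excess risk is thus at most $5\beta+\ln M/(\eta N)$. This is at most $\alpha$ once $N\ge\ln M/(\eta\beta)$. ∎

For the lower bound, we first turn a large value of $s_\beta$ into a correlation between action and label. This correlation lowers the loss, but no bounded test of the label detects it well.

**Lemma 2.** Suppose $\beta>0$ and $0<\Gamma<s_\beta(\ell)$. There is a joint law $\nu$ of an action $A$ and a label $Y$, with marginals $\rho$ and $q$, such that

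$$
\mathbb E_{\rho\otimes q}\ell-\mathbb E_\nu\ell=\beta,\qquad\operatorname{Var}\big(\mathbb E_\nu[v(Y)\mid A]\big)\le\frac{\beta^2}{\Gamma^2}\quad\text{for all }v:\mathcal Y\to[-1,1].
$$

*Proof.* Take $\rho$ for which the infimum defining $s_\beta$ exceeds $\Gamma$. We may discard actions of zero mass, since they can be given $u_a=0$ and a very negative $d(a)$.

Let $\mathcal F$ be the set of matrices with a representation satisfying $\mathbb E_\rho\|u_a\|^2\le\Gamma^2$. This set is convex: combine two representations by direct sums, with weights $\sqrt t$ and $\sqrt{1-t}$ on both $u$ and $\phi$. It is disjoint from the convex set

$$
\mathcal G=\Big\{\ell-E:\ E\ge0,\ \ \sum_a\rho(a)E(a,y)\le\beta\text{ for all }y\Big\}.
$$

Hence some matrix $U\ne0$ satisfies $\langle U,G\rangle\ge\langle U,F\rangle$ for all $G\in\mathcal G$ and $F\in\mathcal F$. Because $b$ and $d$ are unrestricted, all row and column sums of $U$ vanish. The numbers $q(y)=\max_aU(a,y)/\rho(a)$ are therefore nonnegative and not all zero. Scale $U$ so that they sum to $1$.

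The minimum of $\langle U,G\rangle$ over $\mathcal G$ is now $\langle U,\ell\rangle-\beta$. Taking $F(a,y)=u_av(y)$ and optimizing the scalars $u_a$ gives

$$
\langle U,\ell\rangle\ge\beta+\Gamma\Big(\sum_a\frac{(Uv)(a)^2}{\rho(a)}\Big)^{1/2}.
$$

Put $t=\beta/\langle U,\ell\rangle\in(0,1]$ and $\nu=\rho\otimes q-tU$. By the choice of $q$, the matrix $\nu$ is nonnegative. It has the required marginals, and it lowers the expected loss by $\beta$. The variance in the statement equals $t^2\sum_a(Uv)(a)^2/\rho(a)\le\beta^2/\Gamma^2$. ∎

*Proof of the lower bound in Theorem 2.* Let $\beta=2\alpha$ and $0<\Gamma<s_\beta$, and take $\nu$ from Lemma 2. Let $X\sim\rho^{\otimes M}$ and $h_m(X)=X(m)$ for $m\in[M]$. Under $P_m$, the label has law $\nu(\cdot\mid X(m))$. Every hypothesis other than $h_m$ then has excess risk exactly $\beta$. It suffices to show that any protocol with

$$
N\le\frac{\Gamma^2\ln M}{32\epsilon^2\beta^2} \tag{6}
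$$

fails to identify a uniform $m$ with probability greater than $1/2$.

*Step 1: likelihood ratios.* Under $P_0$, let the label have law $q$ independently of the feature. Fix the features, the seed and a transcript, and define

$$
r_i(y)=\frac{L_i(y)}{\mathbb E_qL_i},\qquad w_i(a)=\mathbb E_\nu[r_i(Y)\mid A=a].
$$

The likelihood ratio of these observations under $P_m$ and $P_0$ is $\Lambda_m(w)=\prod_iw_i(X_i(m))$. By (1), $r_i\in[e^{-\epsilon},e^\epsilon]$, so $|r_i-1|\le2\epsilon$. Lemma 2 then places $w=(w_1,\dots,w_N)$ in the deterministic set

$$
\mathcal W=\big\{w:\ e^{-1}\le w_i\le e,\ \ \mathbb E_\rho w_i=1,\ \ \operatorname{Var}_\rho w_i\le4\epsilon^2\beta^2/\Gamma^2\text{ for all }i\big\}.
$$

The protocol can make $w$ depend on all the features, so we need a bound that is uniform over $\mathcal W$.

*Step 2: a uniform bound.* Let $B=M^{1/4}$. For fixed $w\in\mathcal W$, the variables $\Lambda_1(w),\dots,\Lambda_M(w)$ are independent with mean $1$. By (6), their second moments are at most $M^{1/8}$. Therefore

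$$
\mathbb E\min(\Lambda_m,B)\ge1-\mathbb E\Lambda_m^2/B\ge0.99.
$$

By Hoeffding's inequality, $S(w):=M^{-1}\sum_m\min(\Lambda_m(w),B)$ is at least $0.98$, except with probability $e^{-\sqrt M/5000}$.

Partition the range of the vector $(\ln w_i(a))_{i,a}$ into cubes of side $0.01/N$. Choose one point of $\mathcal W$ from each cube that contains one. There are at most $(200N)^{N|\mathcal A|}$ chosen points, and within a cube $S$ changes by a factor of at most $e^{0.01}$.

Since $\Gamma^2\le|\mathcal A|$, condition (6) gives $N\le|\mathcal A|\ln M/(\alpha\epsilon)^2$. As $M$ is large, it follows that $N|\mathcal A|\ln(200N)\le M^{1/4}$. By a union bound, with probability at least $0.99$ over the features, $S(w)\ge0.9$ for all $w\in\mathcal W$.

*Step 3: the error probability.* For the output index $\hat m$,

$$
\frac1M\sum_m\mathrm P_m(\hat m\ne m)=\mathbb E_0\Big[\frac1M\sum_{m\ne\hat m}\Lambda_m(w)\Big]\ge\mathbb E_0S(w)-\frac BM>\frac12.
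$$

Letting $\Gamma\uparrow s_\beta$ finishes the proof. ∎

**Corollary 1.** Consider any family of losses.

1. It is $K$-free with one stage if and only if $\sup_\ell\gamma_\beta(\ell)<\infty$ for every $\beta>0$.
2. It is $K$-free with unrestricted interaction if and only if $\sup_\ell s_\beta(\ell)<\infty$ for every $\beta>0$.
3. If the losses are $\{0,1\}$-valued, it is $K$-free with one stage if and only if the public-coin communication complexity of computing $\ell(a,y)$ with error $1/3$ is bounded over the family.

*Proof.* Parts 1 and 2 follow from Theorems 1 and 2. Part 3 then follows from a known relation between factorization norms and communication [20, 21], whose proof we recall.

Repeating a bounded-cost protocol reduces its error to $\beta$ with a number $j$ of bits that is still bounded. Its acceptance matrix is an average of sums of at most $2^j$ rectangles, so $\gamma_\beta\le2^j$.

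Conversely, suppose $\gamma_{1/4}<\Gamma$ with $\Gamma\ge1$. Normalizing $b(y_0)=0$ gives $|b|\le2\Gamma+4$. The holder of $y$ sends $b(y)$ to precision $1/10$. They also send $C\Gamma^2$ bits $\operatorname{sign}\langle G,\phi_y\rangle$ for independent public Gaussian vectors $G$, with $\phi_y$ padded to unit length. The holder of $a$ can then estimate $\langle u_a,\phi_y\rangle$ within $1/10$ with probability at least $2/3$. Rounding the resulting estimate of $F(a,y)$ gives $\ell(a,y)$. ∎

### 4.4 Implementation for Semialgebraic Losses

A loss is *semialgebraic of complexity $D$* if it is the restriction to finite sets $\mathcal A,\mathcal Y\subset\mathbb R^D$ of a function $\mathbb R^D\times\mathbb R^D\to[0,1]$ whose graph is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The coefficients are unrestricted. Examples include the tolerance loss $\mathbf 1(\|a-y\|>w)$ in fixed dimension, thresholded intersection over union of planar boxes, and the posted-price loss $1-a\mathbf 1(y\ge a)$ on $[0,1]^2$.

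For these losses, it is enough to partition the labels into cells and privatize the indicator vector of the cell. We use two published results.

- **Decomposition [22].** Given $n\ge2$ semialgebraic subsets of $\mathbb R^D$ of bounded complexity, $\mathbb R^D$ can be partitioned into $n^{O(1)}$ semialgebraic cells of bounded complexity, each contained in or disjoint from every given set. The bounds depend only on $D$ and the complexity of the given sets.
- **Nets [23].** For a set family of VC dimension $v$ and a probability measure, some set of $O((v/\beta)\ln(2v/\beta))$ points meets every member of measure greater than $\beta$.

Below, $C_D$ denotes a constant depending only on $D$. The next lemma is the standard construction of a cutting, applied to the level sets of the loss.

**Lemma 3.** Let $\ell$ be semialgebraic of complexity $D$. For every $\rho$ and $\beta\in(0,1]$, there is a partition of $\mathcal Y$ into at most $(2/\beta)^{C_D}$ cells such that each cell $V$ satisfies

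$$
\mathbb E_{a\sim\rho}\Big[\max_{y\in V}\ell(a,y)-\min_{y\in V}\ell(a,y)\Big]\le\beta.
$$

*Proof.* Say that $(a,t)$ *crosses* a cell if the set $\{y:\ell(a,y)\ge t\}$ meets the cell without containing it. By quantifier elimination, these level sets have bounded complexity. So does the set of pairs crossing any given cell of bounded complexity. The crossing sets therefore form a family of VC dimension at most $C_D$.

Take a $\beta$-net for this family under $\rho\otimes\mathrm{Unif}[0,1]$, and apply the decomposition theorem to the level sets of the net points. No net point crosses a resulting cell, so each cell is crossed with probability at most $\beta$. This probability is at least the displayed expectation. Intersect the cells with $\mathcal Y$. ∎

**Theorem 3.** For every semialgebraic loss of complexity $D$, whatever the sizes of $\mathcal A$ and $\mathcal Y$,

$$
N_\infty(\alpha)\le\Big(\frac2\alpha\Big)^{C_D}\frac{\ln M}{\epsilon^2},\qquad\qquad N_T(\alpha)\le T\Big(\frac{2M^{1/T}}\alpha\Big)^{C_D}\frac{\ln M}{\epsilon^2}\quad(1\le T\le\log_2M).
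$$

*Proof.* Given $\rho$, use the partition of Lemma 3. Let $\phi_y$ be the indicator vector of the cell of $y$, and let $u_a$ list the minima of $\ell(a,\cdot)$ over the cells. This representation shows that $s_\beta^2\le(2/\beta)^{C_D}$. Theorem 2 gives the first bound.

For the second bound, put $\delta=\alpha/8$ and $\beta=\delta M^{-1/T}$. Start with $\mathcal H_1=\mathcal H$. In stage $t$, at each feature $x$, use the partition for the law of $h(x)$ with $h$ uniform on $\mathcal H_t$. Let $R^-(h)$ and $R^+(h)$ be the expected minimum and maximum of $\ell(h(X),\cdot)$ over the cell of $Y$. Then $R^-\le R\le R^+$, and the average of $R^+-R^-$ over $\mathcal H_t$ is at most $\beta$.

Apply Lemma 1 to the cell indicators of $C(2/\beta)^{C_D}\ln(MT/\delta)/(\delta\epsilon)^2$ fresh users. With probability at least $1-\delta/T$, this estimates $R^\pm(h)$ within $\delta$ for all $h\in\mathcal H_t$. Remove every $h$ whose estimated width $R^+-R^-$ is at most $3\delta$, and record its estimate of $R^+$. The remaining hypotheses form $\mathcal H_{t+1}$. Stop if none remain.

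Suppose all estimates are accurate. A remaining hypothesis has true width greater than $\delta$, so Markov's inequality gives $|\mathcal H_{t+1}|<M^{-1/T}|\mathcal H_t|$. Hence none remain after $T$ stages. A removed hypothesis has true width at most $5\delta$, so its recorded value lies in $[R(h)-\delta,R(h)+6\delta]$. The hypothesis with the smallest recorded value therefore has excess risk at most $7\delta$. The failure event, on which any output will do, adds at most $\delta$. ∎

## 5 Examples

### 5.1 Discrete Labels

The classification loss is the complement of the equality function, which has constant randomized communication complexity. Corollary 1 thus identifies the property behind the success of the method in [1]. It also shows that one stage is $K$-free when labels are binary strings of any length and a prediction is accepted within a fixed Hamming distance, since that problem has bounded communication complexity [24].

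For set-valued predictions, the two theorems give the same order.

**Proposition 1.** Let $k\le K/2$. Let $\mathcal A$ be a nonempty family of $k$-subsets of $\mathcal Y$ in which all labels occur equally often and all pairs of distinct labels occur equally often. Let $\ell(a,y)=\mathbf 1(y\notin a)$. If $\alpha\le1/8$ and $M$ is large, then $N_1(\alpha)$ and $N_\infty(\alpha)$ are both $\Theta\big(k\ln M/(\alpha\epsilon)^2\big)$.

*Proof.* Indicator vectors give $\gamma_0\le\sqrt k$. For the lower bound, let $\nu$ be the law of a uniform $A\in\mathcal A$ and a uniform $Y\in A$. Its marginals $\rho,q$ are uniform.

For any embedding into the unit ball, the centered vectors $\psi_y=\phi_y-\mathbb E_q\phi$ have mean squared norm at most $1$. Their average inner product over distinct labels is nonpositive. Hence $\mathbb E\|k^{-1}\sum_{y\in A}\psi_y\|^2\le1/k$. If $F$ is feasible for $\rho$ in the definition of $s_{1/4}$, the Cauchy–Schwarz inequality gives

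$$
\frac12\le\mathbb E_{\rho\otimes q}\ell-\mathbb E_\nu\ell\le\frac14+\mathbb E_{\rho\otimes q}F-\mathbb E_\nu F\le\frac14+\Big(\frac{\mathbb E_\rho\|u_a\|^2}k\Big)^{1/2}.
$$

Thus $s_{1/4}\ge\sqrt k/4$. Apply Theorems 1 and 2. ∎

In particular, top-$k$ prediction costs a factor $\Theta(k)$, with or without interaction. Taking the lines of a finite projective plane gives a cost of $\Theta(\sqrt K)$ for a loss matrix of VC dimension $2$. Bounded VC dimension therefore cannot replace the assumption of Theorem 3.

### 5.2 Regression in the Plane

Fix an integer $w\ge5000$, and let

$$
\mathcal A=\mathcal Y=\{-2w,\dots,2w\}^2,\qquad K=(4w+1)^2,\qquad\ell(a,y)=\mathbf 1(\|a-y\|>w).
$$

**Theorem 4.** For this loss with $M=K$, we have $N_\infty(1/4)\le C\ln K/\epsilon^2$. For $1\le T\le\log_2K$,

$$
\frac{c\,K^{1/(5T)}}{T\epsilon^2}\le N_T(1/4)\le\frac{C\,TK^{C/T}\ln K}{\epsilon^2}.
$$

The lower bound holds for the class of constant predictors, even if the learner may output an arbitrary predictor.

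In the hard instance, the labels lie near a circle with an unknown center. Each stage can refine the location of the center only by a limited factor. The reason is the following elementary form of the classical smoothing property of the Radon transform.

**Lemma 4.** Let $\omega$ be uniform on the unit circle, let $r$ be measurable with $|r|\le1$, and put $g(\theta)=\mathbb E_\omega r(\omega,\langle\theta,\omega\rangle)$ for $\theta\in\mathbb R^2$. Divide an axis-parallel square $S$ into $m^2$ equal squares, and let $\bar g(\theta)$ be the average of $g$ over the one containing $\theta$. For $\theta$ uniform on $S$,

$$
\mathbb E\big(g(\theta)-\bar g(\theta)\big)^2\le C\,\frac{\ln(2m)}m.
$$

*Proof.* Translating and scaling $\theta$ preserves the form of $g$, so assume $S=[0,1]^2$. Compare $\theta$ with an independent uniform point of its small square. By Jensen's inequality, the left side is at most

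$$
4\sup_{\|z\|_\infty\le1/m}\int_S\big(g(\theta+z)-g(\theta)\big)^2d\theta.
$$

Fix $z$, and let $\Delta_\omega(v)=r(\omega,v+\langle z,\omega\rangle)-r(\omega,v)$. Then $|\Delta_\omega|\le2$. By cancellation, its integral over any interval is at most $2\|z\|\le3/m$ in absolute value. For independent $\omega,\omega'$, the integral over $S$ equals

$$
\mathbb E_{\omega,\omega'}\int_S\Delta_\omega(\langle\theta,\omega\rangle)\,\Delta_{\omega'}(\langle\theta,\omega'\rangle)\,d\theta.
$$

Let $\vartheta$ be the angle between $\omega$ and $\omega'$. Slice $S$ into segments perpendicular to $\omega'$. Along each segment, the second factor is constant, and the argument of the first moves at speed $|\sin\vartheta|$. Since $S$ has width at most $\sqrt2$, the inner integral is at most $\min\{4,\,9/(m|\sin\vartheta|)\}$ in absolute value. Averaging over the uniform angle $\vartheta$ proves the claim. ∎

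*Proof of Theorem 4.* The upper bounds follow from Theorem 3. For the lower bound, use a single feature value, so that every predictor is constant.

*Step 1: the distributions.* Let $m=\lfloor(w/5000)^{1/(2T)}\rfloor$ and $n=50m^T$. Then $m\ge cK^{1/(4T)}$ and $2n^2\le w$. Draw $\theta$ uniformly from $[0,1]^2$. Given $\theta$, each user independently draws a uniform unit vector $\omega$. Their label $Y$ is the grid point nearest to

$$
p=\big(w-3+n\langle\theta,\omega\rangle\big)\omega.
$$

We have $\|p-n\theta\|^2\le(w-3)^2+2n^2\le(w-2)^2$. Rounding moves each of $p$ and $n\theta$ by less than $1$. Thus the grid point nearest to $n\theta$ has risk zero.

For any action $a$, projection onto $\omega$ gives $\|Y-a\|\ge w-4+\langle n\theta-a,\omega\rangle$. Consequently,

$$
\|a-n\theta\|\ge8\quad\Longrightarrow\quad R(a)\ge1/3. \tag{7}
$$

*Step 2: a comparison experiment.* Fix the public seed. Let $S_t$ be the square of side $m^{-t}$ that contains $\theta$ in the regular subdivision of $[0,1]^2$.

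Consider a user at stage $t$, with the earlier transcript fixed. Let $L(y)$ be this user's likelihood factor before the stage, and let $L^z(y)$ be the factor after sending $z$. Thus $\sum_zL^z=L$. Define

$$
\pi(z)=\frac{L^z(y_0)}{L(y_0)},\qquad g(\theta)=\frac{\mathbb E[L(Y)\mid\theta]}{L(y_0)},\qquad g^z(\theta)=\frac{\mathbb E[L^z(Y)\mid\theta]}{L^z(y_0)}.
$$

Given $\theta$ and the earlier transcript, the messages of this stage are independent. This user sends $z$ with probability $\pi(z)g^z(\theta)/g(\theta)$.

In the comparison experiment, replace this probability by $\pi(z)\bar g^z/\bar g$, where bars denote averages over $S_t$. These probabilities sum to one, because $\sum_z\pi(z)g^z=g$. The first $t$ stages now depend on $\theta$ only through $S_t$. Hence, given these stages and $S_t$, the point $\theta$ is uniform on $S_t$.

At the end of the comparison experiment, $n\theta$ is conditionally uniform on a square of side $50$. The output is therefore within distance $8$ of it with probability less than $0.09$.

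*Step 3: distance between the experiments.* By (1), $g$ and $g^z$ take values in $[e^{-\epsilon},e^\epsilon]$. The label is a function of $(\omega,\langle\theta,\omega\rangle)$, so Lemma 4 applies to $(g-1)/(2\epsilon)$ and $(g^z-1)/(2\epsilon)$.

Bound KL divergence by $\chi^2$ divergence. The divergence of the comparison message law from the real one is then at most

$$
C\sum_z\pi(z)\Big[\big(g^z(\theta)-\bar g^z\big)^2+\big(g(\theta)-\bar g\big)^2\Big].
$$

In the chain rule for $\mathrm{KL}(\text{comparison}\,\|\,\text{real})$, this term is averaged under the comparison experiment. There, $\theta$ is uniform on $S_{t-1}$ given that square and the earlier transcript. Lemma 4 bounds the average by $C\epsilon^2\ln(2m)/m$. Summing over users and stages, the joint laws of $\theta$ and the transcript satisfy

$$
\mathrm{KL}(\text{comparison}\,\|\,\text{real})\le CNT\epsilon^2m^{-4/5}.
$$

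If $N\le cK^{1/(5T)}/(T\epsilon^2)$ with $c$ small, Pinsker's inequality bounds their total variation distance by $0.1$. By (7), the real expected excess risk, averaged over $\theta$ and the seed, is then at least $(1-0.09-0.1)/3>1/4$. ∎

The lower bound shows that $\mathrm{polylog}(K)/\epsilon^2$ samples require $T=\Omega(\ln K/\ln\ln K)$. The upper bound shows that this many stages suffice.

## 6 Conclusion

For proper learning of finite classes with $\epsilon\le1$, the cost of local label privacy is determined by how the loss can be represented with inner products. A single stage needs one representation that is accurate everywhere. Interaction needs only an optimistic representation for each distribution of actions. The distinction does not change the order of the cost for classification or top-$k$ prediction. For planar regression, it separates polynomial from logarithmic sample complexity, and no fixed number of stages closes the gap.

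**Limitations:** The lower bounds in Theorems 1 and 2 concern proper learners and worst-case classes of large size. They cannot hold for all improper learners, since adding an action with zero loss on every label makes improper learning trivial. The protocols enumerate the hypothesis class, and we make no claim about computational efficiency. The dependence on large $\epsilon$ and the exact exponent in Theorem 4 remain open. We also do not know whether a family of losses can be $K$-free with two stages but not with one.
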